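\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Poi}{\mathrm{Poisson}}

\title{Sign Recovery under Poisson Noise:\\ Sensors, Photons and Dynamic Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
When the observations are photon counts, the large coefficients of a sparse signal create the noise that hides the small ones. Known conditions for sign consistency of the Lasso therefore ask the intensity $M$ of the faintest source to grow in proportion to the dynamic range $R$. This paper finds the smallest sufficient $M$, optimized over all estimators and all nonnegative, flux-preserving designs.

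With $q$ sources, polynomially many voxels and $n\sim c\,q\log q$ sensors, the answer is $R^{\gamma(c)}\log q$, up to constants and uniformly in $R$, for every $c$ outside a sequence of critical values and its limit. The exponent $\gamma$ is a step function with values $0,\frac12,\frac34,\frac78,\ldots,1$. Its infinitely many jumps are located exactly. The first is at $c=1/\log^2 2$, and they accumulate at $c=6/\pi^2$. The rate is attained in nearly linear time by a random design whose entries lie on widely separated scales.

Deterministic designs need order $q^2$ sensors to escape the linear dependence on $R$. In the Gaussian Poisson-like model, the steps merge into a single transition at $6/\pi^2$.
\end{quotation}

\section{Introduction}

Sparse recovery promises to locate a few sources in a large image from a small number of sensors. In emission imaging the sensors count photons, and the usual model \citep{Vardi} is
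\begin{equation}\label{model}
Y_i\mid X\sim\Poi(\mu_i)\ \text{ independently for } i=1,\ldots,n,\qquad \mu=X\beta^*.
\end{equation}
Here $\beta^*_j\ge0$ is the expected number of photons emitted by voxel $j\in\{1,\ldots,p\}$, and $X_{ij}$ is the probability that such a photon is recorded by sensor $i$. A photon is recorded at most once, so
\begin{equation}\label{adm}
X_{ij}\ge0\quad\text{and}\quad\sum_{i=1}^nX_{ij}\le1\ \text{ for every } j.
\end{equation}
A matrix satisfying \eqref{adm} is called \emph{admissible}, and $X_j$ denotes its $j$th column. The \emph{sources} are the elements of $S=\{j:\beta^*_j>0\}$, and there are at most $q$ of them. Recovering the signs of $\beta^*$ is the same as recovering $S$.

\citet{JRY} studied this problem for the Lasso, using the Gaussian Poisson-like model
\begin{equation}\label{PL}
Y_i\mid X\sim N(\mu_i,\sigma^2|\mu_i|)\ \text{ independently}.
\end{equation}
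Their conditions for sign consistency require a large value of
\begin{equation}\label{snr}
SNR=\frac{nM^2}{\sigma^2\|\beta^*\|_2},
\end{equation}
where $M$ is the smallest nonzero coefficient. The factor $\|\beta^*\|_2$ has no counterpart under homoscedastic noise, and their simulations confirm its effect: brightening some sources makes the others harder to find. If a typical source is $R$ times brighter than the faintest, then $SNR$ is proportional to $M/R$. The faintest source must then emit a number of photons proportional to $R$.

This cost might come from the Lasso, from the design, or from the problem itself. With one sensor per voxel it disappears, and about $\log q$ photons per source suffice. With compression, bright and faint sources must share sensors. This paper determines what that sharing costs when both the design and the estimator are chosen optimally.

\subsection{Overview of Previous Work}

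For homoscedastic noise, sign consistency of the Lasso was characterized by \citet{ZY} and \citet{Wain}. The size of the large coefficients plays no role there.

For model \eqref{model} under constraint \eqref{adm}, risk bounds were proved by \citet{Rag10} for dense designs and by \citet{Rag11} for expanders. \citet{JRW} and \citet{LR} obtained minimax rates under restricted isometry or restricted eigenvalue conditions. \citet{Roh} showed that the scale of the signal enters the minimax error, and \citet{Hunt} analyzed a weighted Lasso. These results concern error in norm for particular families of designs. They do not say how faint a source can be found by the best design.

The closest techniques come from group testing. There the optimal number of nonadaptive tests, for $q$ a fixed power of $p$, is asymptotic to $\max\{q\log_2(p/q),\,q\log q/\log^22\}$ \citep{CO,BPS}. The second term is the number of tests needed to prevent a defective item from being disguised by other defectives in all of its tests. The lower bounds below extend that argument. They borrow the use of a correlation inequality from \citet{Ald}, and the removal of large tests and high-degree items from \citet{CO}. The upper bounds use a fixed number of rows per column, following \citet{JAS}, and medians of hashed estimates, following \citet{CCF}.

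Two variants of group testing are also related. In tropical group testing \citep{WGV}, a noiseless test reports only its strongest input. Those authors attenuate inputs by ``delays'' and decode by matching patterns of delays. The unequal weights used below, and the first step of the estimator, are analogues of these two ideas. In cascaded group testing, a test reports the first defective in a chosen order, and \citet{MKJ} show that about $q\log q$ uniformly random orders suffice. Neither model has a photon budget or noise that grows with the signal. These two features produce the exponents found here.

\subsection{The Contributions in this Paper}

For $M>0$ and $R\ge1$, let
\[
\cB(M,R)=\Big\{\beta^*\in[0,\infty)^p:\ |S|\le q,\ \ \beta^*_j\ge M\text{ for } j\in S,\ \ \|\beta^*\|_1\le qRM\Big\}.
\]
We call $R$ the dynamic range. The lower bounds for this class use only vectors with $\|\beta^*\|_\infty\le RM$. The results are therefore unchanged if the last constraint is replaced by $\|\beta^*\|_2\le\sqrt q\,RM$ or by $\|\beta^*\|_\infty\le RM$.

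A \emph{random design} is any distribution on admissible matrices. It is chosen without knowledge of $\beta^*$, and the estimator observes $(X,Y)$.

\begin{definition}
The \textbf{critical intensity} $M^*(R)=M^*(R;n,p,q)$ is the infimum of those $M$ for which some random design and some estimator $\hat S$ satisfy $P(\hat S=S)\ge1/2$ for every $\beta^*\in\cB(M,R)$.
\end{definition}

Put $f(t)=-\log(1-e^{-t})$, and let $\kappa_L$ be the largest lower Riemann sum of $f$ with $L$ rectangles:
\begin{equation}\label{kappa}
\kappa_L=\sup_{0=t_0<t_1<\cdots<t_L}\ \sum_{k=1}^L(t_k-t_{k-1})f(t_k),\qquad c_L=\frac1{\kappa_L},\qquad \gamma_L=1-2^{1-L}.
\end{equation}
Set also $\kappa_0=0$, $c_0=\infty$, $\kappa_\infty=\pi^2/6$ and $\gamma_\infty=1$. The numbers $c_L$ decrease strictly from $c_1=1/\log^22$ to $6/\pi^2$ (Appendix \ref{app:const}). The main result, Theorem \ref{main}, gives the critical intensity for $n\sim c\,q\log q$ and $q\log^2q\le p\le q^A$, with $A$ fixed.

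\begin{center}
\begin{tabular}{l|l}
\hline
Number of sensors & Order of $M^*(R)$, uniformly in $R\ge1$\\ \hline
$c>c_1\approx2.08$ & $\log q$\\
$c_2<c<c_1$ & $R^{1/2}\log q$\\
$c_3<c<c_2$ & $R^{3/4}\log q$\\
$c_L<c<c_{L-1}$ & $R^{1-2^{1-L}}\log q$\\
$0<c<6/\pi^2\approx0.61$ & $R\log q$\\ \hline
\end{tabular}
\end{center}

Numerically $c_2\approx1.37$ and $c_3\approx1.12$; the proofs do not use these decimals. Thus the linear dependence on $R$ in \eqref{snr} is unavoidable below $(6/\pi^2)\,q\log q$ sensors. With about $3.4$ times as many sensors, the dependence can be removed entirely. Between the two thresholds, a design whose nonzero entries have comparable sizes, such as an expander, is suboptimal by a power of $R$.

The main difficulty is the lower bound. In group testing the design is binary, and a disguised item leaves no trace. Here the entries are arbitrary real numbers and every source leaves a trace. A single photon in an otherwise dark sensor can even make the relevant divergence infinite. The proof sorts the entries of an arbitrary design into finitely many levels, bounds the value of each row by a Riemann sum of $f$, and then isolates sources that send no photons to the dark sensors.

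Section \ref{sec:det} treats deterministic designs and Section \ref{sec:rand} treats random designs. Each gives sufficient conditions and then necessary conditions. Section \ref{sec:PL} returns to model \eqref{PL}, and Section \ref{sec:conc} concludes. The proofs are in the Appendix. Throughout, $\ell=\log q$, limits are taken as $q\to\infty$, and $0/0=0$.

\section{Deterministic Design}\label{sec:det}

In this section one fixed matrix must serve all signals. With order $q^2$ sensors, the code of \citet{KS} removes all dependence on the dynamic range.

\begin{theorem}\label{det:suff}
Suppose that $2\le q<p\le q^A$ for an integer $A$, and that $n\ge8A^2q^2$. There are an explicit admissible matrix and an estimator with the following property under \eqref{model}. If $|S|\le q$ and $\beta_j^*\ge6\log p$ for all $j\in S$, then $P(\hat S\ne S)\le1/(p-1)$.
\end{theorem}

The next theorem shows that the order $q^2$ cannot be reduced.

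\begin{theorem}[Necessary Conditions]\label{det:nec}
Let $X$ be a fixed nonnegative matrix, put $t=\lceil\sqrt n\rceil$, and suppose that $p\ge n+t$. Let $\hat S$ be any estimator in model \eqref{model}.
\begin{enumerate}
\item[(a)] If $X$ is admissible and $q\ge2t$, then
\[\sup_{\beta^*\in\cB(M,R)}P(\hat S\ne S)\ge\tfrac14\exp\{-M/(2R)\}.\]
\item[(b)] Suppose instead that $\|X_j\|_2^2\le n$ for all $j$, that $q\ge3t$, and that $b\ge\sqrt q\,M$. Then some $\beta^*\ge0$ with $|S|\le q$, $\min_{j\in S}\beta^*_j\ge M$ and $\|\beta^*\|_2\le b$ has
\[P(\hat S\ne S)\ge\tfrac14\exp\{-6nM^2/b\}.\]
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix \ref{app:det}. The combinatorial step in Theorem \ref{det:nec} goes back to \citet{Dush}. Part (b) uses the column normalization of \citet{JRY}, and $nM^2/b$ is their ratio \eqref{snr} with $\sigma=1$. For $n$ below about $q^2/9$, uniform sign consistency therefore requires $SNR\to\infty$, whatever the nonnegative design and whatever the estimator.

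\section{Random Design}\label{sec:rand}

We first explain informally where the quantities in \eqref{kappa} come from. Suppose that a sensor receives $y$ photons on average from a faint source and $Ry'$ from a bright one, so that the two weights are in the ratio $y:y'$. The faint source is visible if $y\gtrsim1$ and $y^2\gtrsim Ry'$. The cheapest sequence of $L$ weights, each visible above all later ones, is therefore
\begin{equation}\label{ladder}
y_k=R^{1-2^{k-L}}\quad(1\le k\le L),\qquad\text{for which}\quad y_L=1,\quad y_k^2=Ry_{k+1},\quad y_1=R^{\gamma_L}.
\end{equation}
This gives the exponent. Now suppose that a row contains on average $t_k$ sources at levels $1,\ldots,k$. A source at level $k$ is masked there with probability $1-e^{-t_k}$, and it has $(t_k-t_{k-1})n/q$ such rows. For the best $t_k$, it is masked in all its rows with probability $e^{-\kappa_Ln/q}$. This is below $1/q$ when $n>c_Lq\log q$.

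The sufficient condition needs only a bound on the variance:
\begin{equation}\label{noise}
\begin{array}{l}
\text{given $X$, the $Y_i$ are independent, the law of $Y_i$ depends only on $\mu_i$,}\\
E(Y_i\mid X)=\mu_i,\quad\text{and}\quad \mathrm{var}(Y_i\mid X)\le\sigma^2(1+\mu_i).
\end{array}
\end{equation}
This covers \eqref{model} and \eqref{PL}, with or without centered read-out noise of bounded variance.

\medskip\noindent\textbf{The design.}
Let $n\ge cq\ell$. If $L$ is finite and $c>c_L$, choose $c'<c$ and $0=t_0<\cdots<t_L$ with
\begin{equation}\label{choice}
c'\sum_{k=1}^L(t_k-t_{k-1})f(t_k)>1,
\end{equation}
and define $y_k$ by \eqref{ladder}. If $L=\infty$, take $c'=c/2$ and use a single level, with $t_0=0$, $t_1=1$ and $y_1=R$. Put
\[
\epsilon=\frac{c-c'}{64},\quad d_0=\lfloor\epsilon\ell\rfloor,\quad n'=\lfloor c'q\ell\rfloor,\quad d_k=\Big\lfloor\frac{(t_k-t_{k-1})n'}q\Big\rfloor\ \ (k\ge1),\quad d=\sum_{k\ge1}d_k.
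\]
The matrix has two parts, and all the random choices are independent.
\begin{enumerate}
\item Part one has $d_0$ blocks of $64q$ rows. In block $b$, voxel $j$ picks a uniform row $h_b(j)$. Its entry there is $W_{bj}/(4d_0)$, with $W_{bj}$ uniform on $[1,2]$.
\item Part two has $n'$ rows. Each voxel draws $d$ of them without replacement. It is \emph{attached at level} $1$ to the first $d_1$ rows drawn, at level $2$ to the next $d_2$, and so on. An entry at level $k$ equals $y_k/(2dy_1)$.
\end{enumerate}
All other entries are zero. The matrix uses at most $n$ rows and is admissible.

\medskip\noindent\textbf{The estimator.}
There are three tuning constants $\eta$, $K$ and $\alpha$.
\begin{enumerate}
\item Let $Z_{bj}=Y_{h_b(j)}/X_{h_b(j),j}$. Put $j$ in $S_1$ if more than half of $Z_{1j},\ldots,Z_{d_0j}$ lie in one interval $[z,(1+\eta)z]$ with $z>0$. Let $\tilde\beta_j$ be their median if $j\in S_1$, and zero otherwise.
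\item Let $j\notin S_1$ be attached to row $i$ at level $k$. The row is \emph{usable} for $j$ if at most $K$ members of $S_1$ are attached to it, each of them has $\tilde\beta_{j'}\le2KRM$, and, when $L$ is finite, each is attached at a level greater than $k$. A usable row \emph{votes} for $j$ if $Y_i-(X\tilde\beta)_i\ge MX_{ij}/2$. The estimate $\hat S$ consists of $S_1$ and all voxels with at least $\alpha\ell$ votes.
\end{enumerate}
The estimator takes $O(n+p\,\ell\log\ell)$ operations.

\begin{theorem}\label{rand:suff}
Assume \eqref{noise}. Fix $A>1$, $c>0$ and $L\in\{1,2,\ldots,\infty\}$, with $c>c_L$ if $L$ is finite. There are constants $\eta,K,\alpha,\Lambda_0$, depending only on $A,c,L,\sigma$, such that if
\[n\ge cq\log q,\qquad p\le q^A,\qquad M\ge\Lambda_0R^{\gamma_L}\log q,\]
then $P(\hat S=S)\to1$, uniformly in $n,p,M,R$ and $\beta^*\in\cB(M,R)$.
\end{theorem}

The proof is in Appendix \ref{app:suff}. The next theorem shows that no other design or estimator does better. For $L=\infty$, read $\kappa_{L-1}$ as $\kappa_\infty$.

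\begin{theorem}[Necessary Conditions]\label{rand:nec}
Consider model \eqref{model}. Fix $c>0$ and $\varepsilon>0$, and suppose that $n\le cq\log q$ and $p\ge q\log^2q$.
\begin{enumerate}
\item[(a)] Let $L\in\{1,2,\ldots,\infty\}$ satisfy $c\kappa_{L-1}<1$. There are $a_0>0$ and $q_0$, depending only on $c,L,\varepsilon$, with the following property. If $q\ge q_0$, $R\ge1$ and $M\le a_0R^{\gamma_L}\log q$, then every random design and every estimator satisfy
\[\inf_{\beta^*\in\cB(M,R)}P(\hat S=S)\le\varepsilon.\]
\item[(b)] Let $c<c_1$, and allow only matrices in which any two nonzero entries of a row have ratio at most $\Gamma$. Then the same conclusion holds for $M\le a_0R\log q$, with $a_0$ depending also on $\Gamma$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:nec}. Applying Theorem \ref{rand:suff} with a slightly smaller $c$, and Theorem \ref{rand:nec}(a) with a slightly larger $c$, gives the main result.

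\begin{theorem}\label{main}
Consider model \eqref{model} with $n/(q\log q)\to c\in(0,\infty)$ and $q\log^2q\le p\le q^A$. For all large $q$ and all $R\ge1$,
\[
M^*(R)\asymp\begin{cases}R^{1-2^{1-L}}\log q&\text{if } c_L<c<c_{L-1},\quad L=1,2,\ldots,\\ R\log q&\text{if } c<6/\pi^2.\end{cases}
\]
The implied constants depend only on $c$ and $A$.
\end{theorem}

For $L=1$, neither the design nor the estimator depends on $R$. We may therefore let $R=\infty$, which removes the bound on $\|\beta^*\|_1$. Theorem \ref{rand:nec}(a) with $L=2$ supplies the converse.

\begin{corollary}
In the setting of Theorem \ref{main}, $M^*(\infty)\asymp\log q$ if $c>1/\log^22$. If $c<1/\log^22$, then $M^*(\infty)=\infty$ for all large $q$.
\end{corollary}

Below this threshold, no lower bound on the intensities, however large, guarantees recovery. The threshold does not depend on $A$. The term $q\log_2(p/q)$ of group testing is absent because a count can carry more than one bit.

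\section{Comparison to the Poisson-like Model}\label{sec:PL}

The sequence \eqref{ladder} ends at $y_L=1$ because a sensor that expects much less than one photon usually records nothing. Model \eqref{PL} has no such floor, since a tiny mean produces a tiny nonzero observation. Additional levels then cost nothing, and only the last threshold remains. The lower bound below allows designs with entries of both signs, as \citet{JRY} do.

\begin{theorem}\label{thm:PL}
Consider model \eqref{PL}, and fix $c>0$ and $\varepsilon>0$. The following statements hold for all large $q$.
\begin{enumerate}
\item[(a)] Let $c>6/\pi^2$ and $n\ge cq\log q$. For every $p$, every $M>0$ and every finite $R$, some admissible random design and estimator have $P(\hat S=S)\ge1-\varepsilon$ on all of $\cB(M,R)$.
\item[(b)] Let $c<6/\pi^2$, $n\le cq\log q$, $p\ge q\log^2q$ and $R\ge q^2$. There is $a_0=a_0(c,\varepsilon)>0$ such that, if $M\le a_0\sigma^2R$, then $\inf_{\beta^*\in\cB(M,R)}P(\hat S=S)\le\varepsilon$ for every estimator and every distribution on real matrices with $\max_j\|X_j\|_1\le1$.
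\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:PL}. For fixed $\sigma$ and $p\le q^A$, Theorem \ref{rand:suff} shows that part (b) is sharp up to a factor of order $\log q$. The two models thus have the same exponent below $6/\pi^2$. Between $6/\pi^2$ and $1/\log^22$, the Gaussian model misses a cost that is a positive power of $R$.

\section{Conclusion}\label{sec:conc}

The loss that bright sources cause in sign recovery is determined by the number of sensors. Below $(6/\pi^2)\,q\log q$ sensors, the linear dependence on dynamic range found for the Lasso holds for every design and every estimator. Above that point the exponent falls through infinitely many steps, and it reaches zero at $q\log q/\log^22$. A deterministic design needs order $q^2$ sensors for the same improvement.

The results have several limits. The thresholds in $n$ are sharp, but $M^*$ is determined only up to constants, and the behavior at the thresholds themselves is left open. The signal is sparse in the voxel basis, and the designs with several levels use a known bound on $R$. Finally, the lower bounds apply to every instrument that obeys \eqref{model} and \eqref{adm}, whereas the upper bounds assume that any admissible matrix can be built. The geometry of a given scanner may impose a further cost.

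\appendix
\bigskip
\noindent{\Large\bf Appendix}

\section{Proofs}

\subsection{Proofs of Theorems \ref{det:suff} and \ref{det:nec}}\label{app:det}

\begin{proof}[Proof of Theorem \ref{det:suff}]
Let $d=2Aq$, and choose a prime $m\in[d,2d]$. Assign to the voxels distinct polynomials $g_j$ of degree at most $A$ over $\mathbb F_m$. Index the rows by pairs $(u,v)$, where $u$ runs over $d$ fixed elements of $\mathbb F_m$ and $v\in\mathbb F_m$. Set $X_{(u,v),j}=1/d$ if $g_j(u)=v$, and zero otherwise. This uses $dm\le8A^2q^2$ rows, and two columns share at most $A$ rows.

Let $\hat S$ be a smallest set of voxels whose rows include every row with a nonzero count. Then $|\hat S|\le|S|$. If $\hat S\ne S$, then $k=|S\setminus\hat S|\ge1$ and $|\hat S\setminus S|\le k$. For each $k$ there are at most $(pq)^k$ such sets $S'$. Fix one. Each $j\in S\setminus S'$ shares at most $Aq=d/2$ rows with $S'$, so the total count outside the rows of $S'$ has mean at least $3k\log p$. It vanishes with probability at most $p^{-3k}$. Hence $P(\hat S\ne S)\le\sum_{k\ge1}p^{-k}=1/(p-1)$.
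\end{proof}

\begin{proof}[Proof of Theorem \ref{det:nec}]
In each row, order the voxels by decreasing entry, breaking ties in a fixed way. Since $p\ge n+t$, there is a set $J$ of $t$ voxels that come first in no row. For $j\in J$, let $I_j$ be the set of rows in which $j$ precedes the rest of $J$. These sets partition the rows, so their average size is at most $t$.

Let $G_j$ consist of $J\setminus\{j\}$ and the first voxel of each row in $I_j$. Then $j\notin G_j$ and $|G_j|+1\le t+|I_j|$. In every row, some member of $G_j$ precedes $j$. Put
\[\Phi_j=\sum_{i=1}^n\frac{X_{ij}^2}{\sum_{j'\in G_j}X_{ij'}}\le\sum_{i=1}^nX_{ij}.\]
Let $\beta$ equal $B\ge M$ on $G_j$ and zero elsewhere, and let $\beta'=\beta+Me_j$. These vectors have different supports. By Lemma \ref{info}(a), the divergence of the law under $\beta'$ from the law under $\beta$ is at most $M^2\Phi_j/(2B)$. Any test between two laws with divergence $\KL$ has maximal error probability at least $e^{-\KL}/4$ \citep[Theorem 2.2]{Tsy}.

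For (a), choose $j$ with $|I_j|\le t$, take $B=RM$, and use $\Phi_j\le1$.

For (b), let $m_i=\max_{j\in J}X_{ij}$ and $s_i=\sum_{j\in J}X_{ij}$. The voxel $j$ with $i\in I_j$ contributes at most $m_i$ to $\sum_{j\in J}\Phi_j$ through row $i$. For the other members of $J$ the denominator is at least $s_i/2$, so together they contribute at most $2m_i$. By the Cauchy--Schwarz inequality,
\[\sum_{j\in J}\Phi_j\le3\sum_im_i\le3\Big(n\sum_{j\in J}\|X_j\|_2^2\Big)^{1/2}\le3n\sqrt t.\]
Averaging $\Phi_j\sqrt t/(3n)+|I_j|/t$ over $J$ gives a voxel with $\Phi_j\le6n/\sqrt t$ and $|I_j|\le2t$. Take $B=b/\sqrt{3t}\ge M$. Both vectors satisfy the stated constraints, and the divergence is at most $3\sqrt3\,nM^2/b\le6nM^2/b$.
\end{proof}

\subsection{Proof of Theorem \ref{rand:suff}}\label{app:suff}

The first lemma shows that part two of the design gives every source many rows in which it is not masked. Let $S_0$ be a subset of $S$, and suppose that $j\in S$ is attached to a row at level $k$. Call the row \emph{clear} for $j$ if the other sources attached to it satisfy the following conditions:
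\begin{enumerate}
\item[(i)] there are at most $K$ of them;
\item[(ii)] none has intensity above $KRM$, and none belongs to $S_0$;
\item[(iii)] when $L$ is finite, all are attached at levels greater than $k$.
\end{enumerate}

\begin{lemma}\label{clear}
There are constants $K$ and $\alpha>0$ with the following property. For any fixed $\beta^*\in\cB(M,R)$ and $S_0\subset S$ with $|S_0|\le q^{1-\epsilon/2}$, with probability $1-o(1)$ every source has at least $2\alpha\ell$ clear rows. The bound is uniform in $p,M,R,\beta^*$ and $S_0$.
\end{lemma}

\begin{proof}
Let $\bar t$ be the largest $t_k$, so that $d\le\bar tn'/q$. Fix $j\in S$ and reveal the rows of the other sources. They make at most $\bar tn'$ attachments, so (i) fails in at most a fraction $\bar t/K$ of the rows. At most $q/K$ sources exceed $KRM$, so (ii) fails in at most a fraction $\bar t/K+o(1)$.

For finite $L$, consider the number of rows with no other source at a level at most $k$. Its mean is at least $n'(1-t_k/q)^q$, and changing one column changes it by at most $d$. By the bounded differences inequality, it falls below its mean by more than $n'q^{-1/4}$ with probability at most $\exp(-2\sqrt q/\bar t^2)$. Exclude these $L$ events.

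Put $\tau=3\bar t/K$, with $K$ large enough that $\tau<1$. Let $u_k=1-e^{-t_k}$ for finite $L$, and $u_1=0$ for $L=\infty$. Now draw the rows of $j$ one at a time. For large $q$, given the earlier draws, a draw at level $k$ fails to be clear with probability at most $u_k+\tau$. The number $N_j$ of clear rows therefore satisfies
\[E\,\tau^{N_j}\le\prod_k(u_k+2\tau)^{d_k}.\]
We have $d_k/\ell\to c'(t_k-t_{k-1})$. For a large constant $K$ and some $\xi>0$, the product is thus at most $q^{-1-2\xi}$ for all large $q$. This follows from \eqref{choice} when $L$ is finite, and from $u_1=0$ when $L=\infty$. With $\alpha=\xi/(2\log(1/\tau))$, Markov's inequality gives
\[P(N_j<2\alpha\ell)\le\tau^{-2\alpha\ell}q^{-1-2\xi}=q^{-1-\xi}.\]
A union bound over $j\in S$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rand:suff}]
Take $K$ and $\alpha$ from Lemma \ref{clear}, and write $M=\Lambda y_1\ell$ with $\Lambda\ge\Lambda_0$. The letter $C$ denotes constants that do not depend on $\Lambda$, $R$ or $q$.

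\medskip\noindent\textbf{Analysis of the first step.}
Let $j\notin S$. The weights $W_{bj}$ are independent of $Y$ and of the rows $h_b(j)$, so we condition on the latter. If $j\in S_1$, then some set of $\lfloor d_0/2\rfloor+1$ blocks has positive values $Z_{bj}$ within a factor $1+\eta$ of one another. Fix such a set and condition on its first weight. For each other block, $\log W_{bj}$ must lie in a given interval of length at most $2\eta$. The density of $\log W_{bj}$ is at most $2$. Hence, for a small constant $\eta<1$ and large $q$,
\[P(j\in S_1)\le2^{d_0}(4\eta)^{\lfloor d_0/2\rfloor}\le q^{-A-1}.\]
So $S_1\subset S$ with probability at least $1-1/q$.

Now let $j\in S$, and put $C_0^2=512\sigma^2\epsilon$. Call block $b$ \emph{bad} for $j$ if $|Z_{bj}-\beta^*_j|>C_0(\beta^*_j\ell)^{1/2}$. Another source picks row $h_b(j)$ with probability at most $1/64$. If none does, and $\Lambda\ge4\epsilon$, then the mean of this row is at least $1$. In that case $Z_{bj}$ has conditional mean $\beta_j^*$ and variance at most $8\sigma^2d_0\beta^*_j$, and Chebyshev's inequality bounds the probability of a bad block by $1/64$.

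The blocks are independent, and each is bad with probability at most $1/32$. Let $S_0$ be the set of sources for which at least half of the blocks are bad. Then
\[E|S_0|\le q\,2^{d_0}32^{-d_0/2}\le qe^{-d_0}\le e\,q^{1-\epsilon}.\]
Take $\Lambda_0\ge(3C_0/\eta)^2$. Since $\beta_j^*\ge\Lambda\ell$, we get $C_0(\beta_j^*\ell)^{1/2}\le\eta\beta_j^*/3$. Every $j\in S\setminus S_0$ is therefore placed in $S_1$, and
\begin{equation}\label{pilot}
|\tilde\beta_j-\beta^*_j|\le C_0(\beta^*_j\ell)^{1/2}\le\beta_j^*/2\qquad(j\in S\setminus S_0).
\end{equation}
With probability $1-o(1)$, both $S\setminus S_0\subset S_1\subset S$ and $|S_0|\le q^{1-\epsilon/2}$ hold. Condition on part one and its observations, and assume this event. Part two is independent of them.

\medskip\noindent\textbf{Analysis of the second step.}
By Lemma \ref{clear}, we may assume that every source has at least $2\alpha\ell$ clear rows. A given voxel outside $S$ shares $\alpha\ell/2$ or more of its rows with $S_0$ with probability at most
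\[2^d\big(Cq^{-\epsilon/2}\big)^{\alpha\ell/2}=o(q^{-A}),\]
so we may also assume that no such voxel does. Condition on the whole design.

For $j\notin S_1$, call a usable row \emph{reliable} if no member of $S_0\setminus\{j\}$ is attached to it. By \eqref{pilot}, a clear row is reliable. We claim that a reliable row errs with probability at most $C/\Lambda$. Here an error is a vote when $j\notin S$, or the absence of a vote when $j\in S$.

Let row $i$ be reliable for $j$, at level $k$. Since $d\asymp\ell$, the number $s=MX_{ij}$ satisfies $s\ge\Lambda y_k/C\ge\Lambda/C$. Every other source $j'$ in the row lies in $S_1\setminus S_0$. There are at most $K$ of them, and $\beta^*_{j'}\le4KRM$ by \eqref{pilot}. If $L$ is finite and $k=L$, there are none. If $L$ is finite and $k<L$, then $X_{ij'}\le y_{k+1}/(2dy_1)$ and $Ry_{k+1}=y_k^2$. If $L=\infty$, then $X_{ij'}=1/(2d)$ and $Ry_1=y_1^2$. In every case,
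\[\beta^*_{j'}X_{ij'}\le C\Lambda y_k^2\le Cs^2/\Lambda.\]
Because $\ell X_{ij'}\le C$, inequality \eqref{pilot} also gives
\[|\tilde\beta_{j'}-\beta^*_{j'}|X_{ij'}\le C_0\big(\beta^*_{j'}X_{ij'}\cdot\ell X_{ij'}\big)^{1/2}\le Cs/\sqrt\Lambda.\]
Put $u=\beta_j^*X_{ij}$, which is zero if $j\notin S$ and at least $s$ if $j\in S$. For large $\Lambda_0$, the residual $Y_i-(X\tilde\beta)_i$ has mean within $s/4$ of $u$. Its variance is at most $C(u+s^2/\Lambda)$. An error requires a deviation of at least $\max(u,s)/4$ from the mean, so Chebyshev's inequality proves the claim.

A misclassified voxel must have at least $\alpha\ell/2$ errors among its at most $d$ reliable rows. These errors are conditionally independent. For large $\Lambda_0$, the probability of misclassifying a given voxel is therefore at most $2^d(C/\Lambda)^{\alpha\ell/2}\le q^{-A-1}$. A union bound over the $p$ voxels completes the proof.
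\end{proof}

\subsection{Proof of Theorem \ref{rand:nec}}\label{app:nec}

By adding zero rows, assume that $n=\lfloor cq\ell\rfloor$. Only the first $p_0=\lfloor q\ell^2\rfloor$ voxels will be used. Let $F(t)=\int_0^tf$, which is increasing and concave with $F(0)=0$. Since $c\kappa_{L-1}<1$, we can fix $\delta\in(0,1/4)$, $\zeta\in(0,1/2)$ and $U\ge1$ such that
\begin{equation}\label{slack}
\bar c\,\big\{\kappa_{L-1}+F(1/(cU))\big\}\le1-2\zeta,\qquad\text{where }\ \bar c=\frac c{1-2\delta}.
\end{equation}
In this subsection $K=4\bar c/\zeta$. Independently, each of the $p_0$ voxels is \emph{bright} with probability $\rho=(1-2\delta)q/p_0$, \emph{faint} with probability $\delta q/p_0$, and \emph{null} otherwise.

The next lemma is purely combinatorial. Suppose that each row orders the $p_0$ voxels and assigns them levels in $\{0,\ldots,L\}$ that do not decrease along the order. If $L$ is finite, suppose that each voxel has level $0$ in at most $\ell/U$ rows. If $L=\infty$, suppose that all levels are $0$. A voxel is \emph{exposed} in a row if no bright voxel precedes it. A voxel that is not bright is \emph{hidden} if
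\begin{enumerate}
\item[(H1)] it is exposed in at most $2K\ell$ rows;
\item[(H2)] it is exposed in no row where its level is $0$;
\item[(H3)] whenever it is exposed at a level $k$ with $1\le k<L$, some bright voxel has level at most $k$ in that row.
\end{enumerate}

\begin{lemma}\label{hidden}
With probability $1-o(1)$, uniformly over the orders and levels, at least $2q^\zeta$ voxels are hidden.
\end{lemma}

\begin{proof}
\textbf{Reduction to short lists.}
The \emph{head} of a row consists of its first $h=\lceil\ell^4\rceil$ voxels. Except with probability $ne^{-\rho h}=o(1)$, every head contains a bright voxel. On this event a voxel can be exposed only in rows whose head contains it.

At most $nh/\ell^4\le2n$ voxels lie in more than $\ell^4$ heads. Delete them from the heads, without replacing them, and let $H_i$ be the remaining ordered list of row $i$. Number its positions $0,1,2,\ldots$. A \emph{candidate} is a voxel that was not deleted and has position $0$ in no list. All but $3n=o(p_0)$ voxels are candidates.

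To a voxel $j\in H_i$ of level $k<L$, assign a set of \emph{guards} in row $i$. If $k=0$, the guards are its predecessors in $H_i$. If $k\ge1$, they are the other members of $H_i$ with level at most $k$. Put $\theta=-\log(1-\rho)\ge\rho$. A set of $g\ge1$ guards contains a bright voxel with probability $e^{-f(\theta g)}$. For a candidate $j$, let $\phi_j$ be the sum of $f(\theta g)$ over all its guard sets.

\medskip\noindent\textbf{The contribution of one row.}
First let $L$ be finite. Let $s_{ik}$ be the last position in $H_i$ with level at most $k$, or zero if there is none. For $k\ge1$, exactly $s_{ik}-s_{i,k-1}$ voxels in positive positions have level $k$, and if $k<L$ each has $s_{ik}$ guards. Row $i$ therefore contributes to $\sum_j\phi_j$ at most
\begin{equation}\label{row}
\sum_{r=1}^{s_{i0}}f(\theta r)+\sum_{k=1}^{L-1}(s_{ik}-s_{i,k-1})f(\theta s_{ik})\le\frac{F(\theta s_{i0})+\kappa_{L-1}}\theta,
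\end{equation}
where terms with $s_{ik}=s_{i,k-1}$ are omitted. By assumption $\sum_is_{i0}\le p_0\ell/U$. For large $q$, the average of $\theta s_{i0}$ over the rows is thus at most $1/(cU)$. Also $n/\theta\le n/\rho\le\bar c\,p_0\ell$. Summing \eqref{row} over the rows, and using the concavity of $F$ and \eqref{slack}, we obtain
\begin{equation}\label{total}
\sum_{\text{candidates } j}\phi_j\le(1-2\zeta)p_0\ell.
\end{equation}
If $L=\infty$, a row contributes at most $\sum_{r\ge1}f(\theta r)\le\kappa_\infty/\theta$, and \eqref{total} holds again.

\medskip\noindent\textbf{Counting hidden voxels.}
Let $T_j$ be the number of lists that contain $j$ with no bright voxel before it. Then $\sum_jET_j\le n\sum_{r\ge0}(1-\rho)^r\le\bar c\,p_0\ell$, so at most $\zeta p_0/4$ voxels have $ET_j>K\ell$. By \eqref{total}, at most $(1-\zeta)p_0$ candidates have $\phi_j>(1-\zeta)\ell$. For large $q$, there is therefore a set $G$ of at least $\zeta p_0/2$ candidates with $\phi_j\le(1-\zeta)\ell$ and $ET_j\le K\ell$.

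For $j\in G$, let $E_j$ be the event that $T_j\le2K\ell$ and every guard set of $j$ contains a bright voxel. This is an intersection of increasing events in the independent brightness indicators, and none of them involves the indicator of $j$. Increasing events in a product space are positively correlated \citep{Harris}. Together with Markov's inequality for $T_j$, this gives
\[P(E_j)\ge\tfrac12e^{-\phi_j}\ge\tfrac12q^{\zeta-1}.\]
Let $N$ count the voxels $j\in G$ that are not bright and for which $E_j$ holds. For large $q$, $EN\ge\zeta p_0q^{\zeta-1}/8\ge4q^\zeta$.

The summand for $j$ depends only on $j$ and the voxels that share a list with it. There are at most $\Delta=1+\ell^4h$ of these, and sharing a list is a symmetric relation. Each summand is thus independent of all but $\Delta^2$ summands, and $\mathrm{var}(N)\le\Delta^2EN$. Chebyshev's inequality gives $N\ge2q^\zeta$ with probability $1-o(1)$. When every head contains a bright voxel, each voxel counted by $N$ is hidden.
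\end{proof}

\begin{proof}[Proof of Theorem \ref{rand:nec}]
Give the bright voxels intensity $RM$ and the faint voxels intensity $M$. This prior does not depend on the design, and it gives probability $1-o(1)$ to $\cB(M,R)$. It is therefore enough to bound the Bayes probability of success by $\varepsilon/2+o(1)$, uniformly over fixed matrices $X$.

We first prove (a). Write $M=ay_1\ell$ with $a\le a_0$, where $y_k$ is given by \eqref{ladder}, and $y_1=R$ if $L=\infty$. Order each row by decreasing entries. For finite $L$, put $x_k=Uy_k/(y_1\ell)$. Give voxel $j$ in row $i$ the level
\[
0\ \text{ if } X_{ij}>x_1,\qquad k\ \text{ if } x_{k+1}<X_{ij}\le x_k\ \ (1\le k<L),\qquad L\ \text{ if } X_{ij}\le x_L.
\]
Since $x_1=U/\ell$, constraint \eqref{adm} leaves at most $\ell/U$ entries of level $0$ in a column. For $L=\infty$, let all levels be $0$. Condition on the set of bright voxels. By Lemma \ref{hidden}, we may assume that the set $D$ of hidden voxels has at least $2q^\zeta$ elements.

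\medskip\noindent\textbf{The trace of a hidden voxel.}
Let $\mu^0$ be the vector of means produced by the bright voxels. For $j\in D$, let $I_j$ be the set of rows in which $j$ is exposed at level $L$. This set is empty if $L=\infty$. By (H1) and $Mx_L=aU$,
\begin{equation}\label{dark}
\sum_{i\in I_j}MX_{ij}\le2KUa\ell.
\end{equation}
If $j$ is not exposed in row $i$, then $\mu_i^0\ge RMX_{ij}$, and so $(MX_{ij})^2/\mu^0_i\le MX_{ij}/R$. These terms sum to at most $M/R\le a\ell$. If $j$ is exposed at a level $k$ with $1\le k<L$, then (H3) and \eqref{ladder} give
\[\frac{(MX_{ij})^2}{\mu_i^0}\le\frac{(aUy_k)^2}{R\,aUy_{k+1}}=aU.\]
By (H1) and (H2), it follows that
\begin{equation}\label{trace}
\sum_{i\notin I_j}\frac{(MX_{ij})^2}{\mu^0_i}\le(1+2KU)a\ell.
\end{equation}

\medskip\noindent\textbf{Reduction to locating one source.}
Write $Y=\sum_jY^{(j)}$, where the $Y_i^{(j)}\sim\Poi(X_{ij}\beta^*_j)$ are independent given $\beta^*$. Take $a_0\le\zeta/(4KU)$. By \eqref{dark}, a faint voxel $j\in D$ sends no photon to $I_j$ with probability at least $q^{-\zeta/2}$. The law of $Y^{(j)}$ can therefore be written as
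\[q^{-\zeta/2}Q_j+(1-q^{-\zeta/2})Q_j',\]
where $Q_j$ is the product Poisson law with means $MX_{ij}1\{i\notin I_j\}$, and $Q_j'$ is some probability law. Generate $Y^{(j)}$ from this mixture. Call $j$ \emph{quiet} if the first component is chosen, and \emph{loud} otherwise.

The labels null, quiet and loud are i.i.d.\ over $D$. The probability of quiet is at least $\delta\ell^{-2}q^{-\zeta/2}$, and the probability of null tends to $1$. With probability $1-o(1)$, the set $D$ thus contains a quiet voxel and at least $q^\zeta$ null voxels.

When a quiet voxel exists, choose one uniformly and call it $J$. Reveal to the estimator the labels of all voxels, but with $J$ reported as null. Reveal also $Y^{(j)}$ for every faint $j\ne J$. Let $D'$ be the set of voxels in $D$ reported as null. Each possible value of $J$ in $D'$ corresponds to a labeling with the same prior probability and the same number of quiet voxels. Given the revealed information, $J$ is therefore uniform on $D'$.

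After the revealed counts are subtracted, the data have the product Poisson law $P_J$ with means $\mu^0_i+MX_{iJ}1\{i\notin I_J\}$. An estimator that recovers $S$ also recovers $J$. Let $Q$ be the product Poisson law with means $\mu^0$. By \eqref{trace} and Lemma \ref{info}(a), $\KL(P_j\|Q)\le(1+2KU)a\ell/2$ for all $j\in D'$. Applying Lemma \ref{info}(c) on the event $|D'|\ge q^\zeta$, we conclude that
\[P(\hat S=S)\le(1+2KU)a_0/\zeta+o(1).\]
A small enough $a_0$ proves (a).

For (b), use Lemma \ref{hidden} with $L=2$, giving level $1$ to the nonzero entries and level $2$ to the zero entries. A hidden voxel $j$ then has $\mu^0_i\ge RMX_{ij}/\Gamma$ in every row. With $I_j=\emptyset$, the sum in \eqref{trace} is at most $\Gamma M/R\le\Gamma a_0\ell$. The rest of the proof is the same.
\end{proof}

\subsection{Proof of Theorem \ref{thm:PL}}\label{app:PL}

\begin{proof}
For (a), choose a finite $L$ with $c>c_L$. Attach voxels to rows as in part two of the design of Section \ref{sec:rand}. If $j$ is attached to row $i$ at level $k$, set $X_{ij}=w^{kp+j}$, where $0<w<1/d$. This matrix is admissible.

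A row with no source has $Y_i=0$. In any other row, let $e_i$ be the smallest exponent $kp+j$ among its sources. Then $Mw^{e_i}\le\mu_i\le qRMw^{e_i}$, and $Y_i=\sqrt{\mu_i}\,(\sqrt{\mu_i}+\sigma Z_i)$ with $Z_i$ standard normal. Let $w\to0$ with the other parameters fixed. Then $2\log|Y_i|/\log w\to e_i$ in probability, uniformly over $\cB(M,R)$ and over the attachments. For small $w$, rounding recovers all the $e_i$ with probability at least $1-\varepsilon/2$.

Each $e_i$ identifies a source through its residue modulo $p$. Let $\hat S$ be the set of voxels identified in this way. By Lemma \ref{clear} with $S_0=\emptyset$, with probability $1-o(1)$ every source has a clear row. By condition (iii), it has the smallest exponent in that row. This proves (a).

For (b), fix $X$ and order each row by decreasing $|X_{ij}|$. Use the prior of Appendix \ref{app:nec} with $L=\infty$, but let the bright intensities be i.i.d.\ uniform on $[RM/2,RM]$. Choose $J$ uniformly among the faint hidden voxels. Reveal the labels, with $J$ reported as null, and reveal the bright intensities. As before, with probability $1-o(1)$ the voxel $J$ exists and is conditionally uniform on a set $D'$ of at least $q^\zeta$ hidden voxels. The set $D'$ does not depend on the bright intensities. Let $\nu$ be the vector of means produced by all sources except $J$. Let $Q$ and $P_j$ be the laws \eqref{PL} with means $\nu$ and $\nu+MX_j$.

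Fix the revealed labels and $j\in D'$, and consider the rows with $X_{ij}\ne0$. By (H2), each contains a bright voxel $j'$ with $|X_{ij'}|\ge|X_{ij}|$. Hence $\xi_i=\nu_i/(RM|X_{ij}|)$ has density at most $2$. Put $\tau=q^{-3/2}$. The event $E_j$ that $|\xi_i|\ge\tau$ in all these rows has probability at least $1-4n\tau=1-o(1)$. On $E_j$ we have $M|X_{ij}|/|\nu_i|\le1/(R\tau)\le1/2$, so Lemma \ref{info}(b) gives
\[\KL(P_j\|Q)\le\sum_{i:X_{ij}\ne0}\Big\{\frac{M|X_{ij}|}{2\sigma^2R|\xi_i|}+\frac1{2R^2\xi_i^2}\Big\}.\]
The density bound implies
\[E\big(|\xi_i|^{-1};\,|\xi_i|\ge\tau\big)\le1+4\log(1/\tau)=1+6\ell,\qquad E\big(\xi_i^{-2};\,|\xi_i|\ge\tau\big)\le4/\tau.\]
Therefore
\[E\{\KL(P_j\|Q);E_j\}\le\frac{a_0(1+6\ell)}2+\frac{2n}{R^2\tau}=3a_0\ell+o(\ell).\]
Apply Lemma \ref{info}(c), and then average over the bright intensities, bounding the $j$th term by $1$ outside $E_j$. The Bayes probability of success is at most $6a_0/\zeta+o(1)$, uniformly in $X$. A small enough $a_0$ proves (b).
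\end{proof}

\section{Some Information Inequalities}

The following standard facts are included for completeness.

\begin{lemma}\label{info}
\begin{enumerate}
\item[(a)] For $\mu,v\ge0$, $\KL\{\Poi(\mu+v)\,\|\,\Poi(\mu)\}\le v^2/(2\mu)$.
\item[(b)] If $\mu\ne0$ and $|v|\le|\mu|/2$, then
\[\KL\{N(\mu+v,\sigma^2|\mu+v|)\,\|\,N(\mu,\sigma^2|\mu|)\}\le\frac{v^2}{2\sigma^2|\mu|}+\frac{v^2}{2\mu^2}.\]
\item[(c)] For probability laws $Q,P_1,\ldots,P_N$ with $N\ge2$, and any estimator $\hat J$,
\[\frac1N\sum_{j=1}^NP_j(\hat J=j)\le\frac1{\sqrt N}+\frac1N\sum_{j=1}^N\min\Big\{1,\ \frac{2\KL(P_j\|Q)+2\log2}{\log N}\Big\}.\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $u=v/\mu$; the case $\mu=0$ of (a) is trivial. The divergence in (a) is $\mu\{(1+u)\log(1+u)-u\}\le\mu u^2/2$. The divergence in (b) is $v^2/(2\sigma^2|\mu|)+\{u-\log(1+u)\}/2$, and $u-\log(1+u)\le u^2$ for $|u|\le1/2$.

For (c), at most $\sqrt N$ indices have $Q(\hat J=j)>N^{-1/2}$. For each other index, the data processing inequality gives $\KL(P_j\|Q)\ge\frac12P_j(\hat J=j)\log N-\log2$.
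\end{proof}

\section{Some Properties of the Constants}\label{app:const}

\begin{lemma}
The sequence $\kappa_L$ is strictly increasing, $\kappa_1=\log^22$, and $\kappa_L\to\pi^2/6$.
\end{lemma}

\begin{proof}
The function $f(t)=\sum_{m\ge1}e^{-mt}/m$ is positive and decreasing, with integral $\pi^2/6$. Its lower Riemann sums are at most this value and approach it, which gives the limit.

The $k$th term in \eqref{kappa} lies between $0$ and $t_kf(t_k)$, and $tf(t)\to0$ at both $0$ and $\infty$. The sum therefore extends continuously to the compact set $0\le t_1\le\cdots\le t_L\le\infty$, where it attains its supremum. Take a maximizer, discard its infinite points, and add one finite point to the right of those that remain. This increases the sum strictly, so $\kappa_{L+1}>\kappa_L$.

Finally, with $u=e^{-t}$ we have $tf(t)=\log u\,\log(1-u)$, which is symmetric about $u=1/2$. Its derivative in $u$ has the sign of $(1-u)\log(1-u)-u\log u$. This expression is strictly concave on $(0,1/2)$ and vanishes at both ends, so it is positive there. The maximum is thus at $u=1/2$.
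\end{proof}

\begin{thebibliography}{99}

\bibitem[Aldridge(2019)]{Ald}
Aldridge, M. 2019. Individual testing is optimal for nonadaptive group testing in the linear regime. \emph{IEEE Trans. Inform. Theory} 65, 2058--2061.

\bibitem[Bay et al.(2020)]{BPS}
Bay, W.~H., Price, E., and Scarlett, J. 2020. Optimal non-adaptive probabilistic group testing in general sparsity regimes. arXiv:2006.01325.

\bibitem[Charikar et al.(2004)]{CCF}
Charikar, M., Chen, K., and Farach-Colton, M. 2004. Finding frequent items in data streams. \emph{Theoret. Comput. Sci.} 312, 3--15.

\bibitem[Coja-Oghlan et al.(2020)]{CO}
Coja-Oghlan, A., Gebhard, O., Hahn-Klimroth, M., and Loick, P. 2020. Optimal group testing. \emph{Conference on Learning Theory}.

\bibitem[Dushnik(1950)]{Dush}
Dushnik, B. 1950. Concerning a certain set of arrangements. \emph{Proc. Amer. Math. Soc.} 1, 788--796.

\bibitem[Harris(1960)]{Harris}
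Harris, T.~E. 1960. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56, 13--20.

\bibitem[Hunt et al.(2019)]{Hunt}
Hunt, X.~J., Reynaud-Bouret, P., Rivoirard, V., Sansonnet, L., and Willett, R. 2019. A data-dependent weighted LASSO under Poisson noise. \emph{IEEE Trans. Inform. Theory} 65, 1589--1613.

\bibitem[Jia et al.(2010)]{JRY}
Jia, J., Rohe, K., and Yu, B. 2010. The Lasso under heteroscedasticity. arXiv:1011.1026. Published as: The Lasso under Poisson-like heteroscedasticity, \emph{Statistica Sinica} 23 (2013), 99--118.

\bibitem[Jiang et al.(2014)]{JRW}
Jiang, X., Raskutti, G., and Willett, R. 2014. Minimax optimal rates for Poisson inverse problems with physical constraints. arXiv:1403.6532.

\bibitem[Johnson et al.(2019)]{JAS}
Johnson, O., Aldridge, M., and Scarlett, J. 2019. Performance of group testing algorithms with near-constant tests per item. \emph{IEEE Trans. Inform. Theory} 65, 707--723.

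\bibitem[Kautz and Singleton(1964)]{KS}
Kautz, W. and Singleton, R. 1964. Nonrandom binary superimposed codes. \emph{IEEE Trans. Inform. Theory} 10, 363--377.

\bibitem[Li and Raskutti(2016)]{LR}
Li, Y. and Raskutti, G. 2016. Minimax optimal convex methods for Poisson inverse problems under $\ell_q$-ball sparsity. arXiv:1604.08943.

\bibitem[McMorrow et al.(2026)]{MKJ}
McMorrow, D., Karamchandani, N., and Jaggi, S. 2026. Small-error cascaded group testing. arXiv:2601.11945.

\bibitem[Raginsky et al.(2010)]{Rag10}
Raginsky, M., Willett, R., Harmany, Z., and Marcia, R. 2010. Compressed sensing performance bounds under Poisson noise. \emph{IEEE Trans. Signal Process.} 58. arXiv:0910.5146.

\bibitem[Raginsky et al.(2011)]{Rag11}
Raginsky, M., Jafarpour, S., Harmany, Z., Marcia, R., Willett, R., and Calderbank, R. 2011. Performance bounds for expander-based compressed sensing in Poisson noise. \emph{IEEE Trans. Signal Process.} 59. arXiv:1007.2377.

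\bibitem[Rohban et al.(2015)]{Roh}
Rohban, M.~H., Motamedvaziri, D., and Saligrama, V. 2015. Minimax optimal sparse signal recovery with Poisson statistics. arXiv:1501.05200.

\bibitem[Tsybakov(2009)]{Tsy}
Tsybakov, A.~B. 2009. \emph{Introduction to Nonparametric Estimation}. Springer, New York.

\bibitem[Vardi et al.(1985)]{Vardi}
Vardi, Y., Shepp, L., and Kaufman, L. 1985. A statistical model for positron emission tomography. \emph{J. Amer. Statist. Assoc.} 80, 8--20.

\bibitem[Wainwright(2009)]{Wain}
Wainwright, M.~J. 2009. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory} 55, 2183--2202.

\bibitem[Wang et al.(2022)]{WGV}
Wang, H.-P., Gabrys, R., and Vardy, A. 2022. Tropical group testing. arXiv:2201.05440.

\bibitem[Zhao and Yu(2006)]{ZY}
Zhao, P. and Yu, B. 2006. On model selection consistency of Lasso. \emph{J. Mach. Learn. Res.} 7, 2541--2563.

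\end{thebibliography}

\end{document}
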